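# Marked Anterial Graph Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson and Spirtes showed that maximal ancestral graphs are closed under marginalizing and conditioning, and that their Gaussian models have a full parametrization with one covariance parameter for each vertex and edge. We prove both results for a much larger class, in which any two edges at an exogenous vertex may be declared to collide. The class contains all anterial graph models, and hence all ancestral graph and LWF chain graph models. On $n$ vertices it has $2^{\Theta(n^3)}$ independence models, whereas the earlier classes have $2^{O(n^2)}$. The order of the exponent cannot be improved.

**Key words:** ancestral graph, anterial graph, collider, marginalizing and conditioning, inducing walk, Gaussian parametrization.

## 1 Introduction

This paper asks how large a class of graphical Markov models can be while keeping the main properties of maximal ancestral graphs. Richardson and Spirtes (2002), henceforth RS, proved that those graphs have the following four properties.

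- **(a)** Their independence models are closed under marginalizing and conditioning (RS, Theorem 4.18).
- **(b)** Two vertices are joined by at most one edge, and any two non-adjacent vertices can be separated.
- **(c)** The regular Gaussian distributions obeying the global Markov property are exactly those given by an explicit, identified parametrization, with one covariance parameter for each vertex and edge (RS, Corollary 8.8 and Theorem 8.14).
- **(d)** Each model has a faithful Gaussian distribution (RS, Theorem 7.5).

Sadeghi (2016) and Lauritzen and Sadeghi (2018) extended (a) and (b) to the models of anterial graphs, which include chain graphs under the Lauritzen–Wermuth–Frydenberg (LWF) Markov property. Sadeghi left their parametrization open. Meek and Sadeghi (2026) then showed that, under the usual separation criterion, every mixed graph with property (b) has the same model as an anterial graph. Any further extension must therefore change the criterion.

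An example suggests how. A population has a Poisson number $u$ of members, who are sampled independently of one another. A member enters survey $a$ with some probability and, independently, enters survey $c$ with some probability. A member who is in neither enters survey $b$ with some probability. The four counts satisfy

$$a\perp\!\!\!\perp c\mid u,\qquad b\perp\!\!\!\perp\{a,c\},\tag{1}$$

the second relation by Poisson splitting. The natural graph is a star with centre $u$. However, the second relation requires an arrowhead at $u$ on all three edges, and the first forbids this.

The obstacle is that arrowheads make the relation "these two edges collide" transitive. We remove this restriction at exogenous vertices by allowing arbitrary pairs of edges to be *marked* as colliding.

**Theorem 1.1** *Maximal marked graphs have properties (a)–(d). Their independence models include those of all anterial graphs, and on $n$ labelled vertices they number at least $2^{(2/27-o(1))n^3}$. No class with property (d) has more than $2^{(1/2+o(1))n^3}$ models.*

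Section 2 fixes notation, and Section 3 defines marked graphs and their Markov property. Closure is proved in Section 4 (Theorem 4.5). Section 5 identifies the subclass generated by marked directed acyclic graphs (DAGs). Section 6 constructs faithful distributions (Theorem 6.2), Section 7 gives the parametrization (Theorem 7.2), and Section 8 counts the models (Theorem 8.1). Earlier work is discussed in Section 9 and limitations in Section 10.

## 2 Basic Definitions and Concepts

### 2.1 Independence Models

An *independence model* $\mathfrak I$ over a finite set $V$ is a set of triples $\langle X,Y\mid Z\rangle$ of disjoint subsets of $V$, with $X,Y$ non-empty. If $V$ is the disjoint union of $O$, $S$ and $L$, then conditioning on $S$ and marginalizing over $L$ gives

$$\mathfrak I_L^S=\{\langle X,Y\mid Z\rangle:\ X,Y,Z\subseteq O,\ \langle X,Y\mid Z\cup S\rangle\in\mathfrak I\}.$$

A distribution *obeys* $\mathfrak I$ if it satisfies every conditional independence in $\mathfrak I$. It is *faithful* to $\mathfrak I$ if it also satisfies no others. We write $\mathcal N(\mathfrak I)$ for the set of regular Gaussian distributions obeying $\mathfrak I$, and apply the same terms to their covariance matrices.

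The partial covariance of $\alpha$ and $\beta$ given $Z$ is written $\sigma_{\alpha\beta|Z}$. A Gaussian distribution satisfies $\langle X,Y\mid Z\rangle$ if and only if $\sigma_{\alpha\beta|Z}=0$ for all $\alpha\in X$ and $\beta\in Y$.

### 2.2 Anterial Graphs

Our graphs have no loops and at most one edge between two vertices. An edge is a line ($-$), an arrow ($\to$) or a bi-directed edge ($\leftrightarrow$). An end of an edge that is not an arrowhead is a *tail*.

An *anterior path* from $\alpha$ to $\beta$ is a path, possibly with no edges, made of lines and of arrows pointing towards $\beta$. If one exists, $\alpha$ is *anterior* to $\beta$. The set of vertices anterior to some member of $B$ is $\operatorname{ant}(B)$.

A graph is *anterial* if $\alpha\notin\operatorname{ant}(\beta)$ whenever an edge between $\alpha$ and $\beta$ has an arrowhead at $\alpha$. Its *components* are the connected components of the subgraph of lines. Two vertices lie in the same component exactly when each is anterior to the other, so the anterior relation partially orders the components. The ancestral graphs of RS are the anterial graphs with no arrowhead at an endpoint of a line.

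## 3 Marked Graphs

### 3.1 Definition of a Marked Graph

A *marked graph* $\mathcal G$ consists of:

1. an anterial graph with vertex set $V$ and edge set $E$;
2. a set $U\subseteq V$, called the *base*, which is a union of components and has no arrowhead at any of its vertices;
3. for each $v\in U$, an arbitrary set of unordered pairs of distinct edges at $v$, called the *marked pairs* at $v$.

A pair consisting of the same edge twice counts as unmarked. The *cells* of $\mathcal G$ are the single vertices of $U$ and the components outside $U$.

Put $\operatorname{cl}(B)=U\cup\operatorname{ant}(B)$, and call $A$ *closed* if $A=\operatorname{cl}(A)$. Since $\operatorname{ant}(U)=U$, every set $\operatorname{cl}(B)$ is closed. The subgraph induced by $A$ is $\mathcal G_A$.

### 3.2 The Separation Criterion

A *walk* is a sequence of consecutive steps, with repetitions allowed. A step either traverses an edge or is a *turn*. A turn leaves a vertex $v\in U$ along a line and comes back to $v$ without reaching the other end. The motivation is that a line $v-w$ in the base stands for $v\to s\leftarrow w$ with $s$ selected, so a turn stands for $v\to s\leftarrow v$.

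A *link* is any step other than the traversal of a line outside $U$. Deleting the links breaks a walk into *sections*, each of which lies in one cell. All sections but the first and last are *inner*. An inner section is *bounded* by the two edges used by the links before and after it. It is a *collider* if either

- it lies outside $U$ and both bounding edges have an arrowhead at it, or
- it is a vertex $v\in U$ and the bounding edges form a marked pair at $v$.

All other sections, including the first and last, are *non-colliders*.

A section is *open given $Z$* if it is a collider that meets $Z$ or a non-collider that avoids $Z$. A walk is *connecting given $Z$* if all its sections are open. The independence model $\mathfrak I(\mathcal G)$ consists of the triples $\langle X,Y\mid Z\rangle$ for which no walk from $X$ to $Y$ is connecting given $Z$.

If there are no marks, every section in $U$ is a non-collider, so turns can be deleted and the choice of base is immaterial. The criterion is then that of Sadeghi (2016) and Lauritzen and Sadeghi (2018). By Lemma 2 of the latter paper it coincides with m-separation on ancestral graphs.

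The relations (1) are represented by the arrows $u\to a$, $u\to b$, $u\to c$, with base $\{u\}$ and marked pairs $\{ua,ub\}$ and $\{ub,uc\}$.

### 3.3 Free Sections

Let $A$ be closed and $v\in U$. A *chain* from $e$ to $f$ is a sequence $e=e_0,\dots,e_k=f$, with $k\ge1$, of edges of $\mathcal G_A$ at $v$. It is *marked* if all its consecutive pairs are marked, and *unmarked* if none is.

An inner section of a walk in $\mathcal G_A$ is *free in $A$* if either

- it is a collider outside $U$, or
- it is a vertex of $U$ whose bounding edges are joined both by a marked chain and by an unmarked chain.

A section that is free in $A$ is free in every larger closed set. The next lemma shows that free sections cannot be used to block a connection.

**Lemma 3.1** *Let $X,Y,Z$ be disjoint and let $A=\operatorname{cl}(X\cup Y\cup Z)$.*

*(i) Every walk from $X$ to $Y$ that is connecting given $Z$ lies in $\mathcal G_A$.*

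*(ii) If $\mathcal G_A$ contains a walk from $X$ to $Y$ on which each section is open given $Z$ or free in $A$, then $\langle X,Y\mid Z\rangle\notin\mathfrak I(\mathcal G)$.*

*Proof:* (i) Suppose some section lies outside $A$. Among such sections choose one whose component is maximal in the anterior order. This section is inner and lies outside $U$. It avoids $Z$, so it is a non-collider. One of its bounding edges is therefore an arrow pointing away from it. That arrow leads to a strictly later component, also outside $A$, which is a contradiction.

(ii) First consider a section $v\in U$ that is free but not open. Take a chain $e_0,\dots,e_k$ between its bounding edges, marked if $v\in Z$ and unmarked otherwise. For each $0<i<k$ in order, insert a turn on $e_i$ if $e_i$ is a line, and insert $v\to w\leftarrow v$ if $e_i$ is $v\to w$. The resulting sections at $v$ are open, and the inserted sections $w$ are colliders outside $U$.

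Hence there is a walk in $\mathcal G_A$ from $X$ to $Y$ whose non-open sections are all colliders outside $U$. Choose one with as few non-open sections as possible, and suppose that it has such a section $\rho$. Then $\rho$ avoids $Z$. Take a vertex $\gamma$ on $\rho$. Since $\gamma\in A\setminus U$, there is an anterior path $\pi$ from $\gamma$ whose last vertex $\delta$ is its only vertex in $X\cup Y\cup Z$. This path lies in $A\setminus U$.

If $\delta\in Z$, insert at $\gamma$ the path $\pi$ followed by its reverse. The section containing $\delta$ is then a collider meeting $Z$. Any other sections replacing $\rho$ are non-colliders avoiding $Z$.

If $\delta\in X$, replace the part of the walk before $\gamma$ by the reverse of $\pi$. All sections up to and including the one containing $\gamma$ are then non-colliders avoiding $Z$. The case $\delta\in Y$ is symmetric.

In each case the number of non-open sections falls, which is a contradiction. $\square$

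For a closed set $A$, let $T(A)$ be the set of vertices $v\in U$ at which some two edges of $\mathcal G_A$ are not joined by an unmarked chain.

**Lemma 3.2** *Let $v\in U$ be an inner section of a walk in $\mathcal G_A$. If it is a collider and $v\notin T(A)$, or a non-collider and $v\in T(A)$, then it is free in $A$.*

*Proof:* In the first case the bounding edges form a marked chain, and an unmarked chain exists by the definition of $T(A)$.

In the second case the bounding edges form an unmarked chain. Being joined by an unmarked chain is an equivalence relation on the edges at $v$, and it has at least two classes. Every pair of edges from different classes is marked. Hence any two edges, equal or not, are joined by a marked chain with $k\le2$. $\square$

### 3.4 Maximal Marked Graphs

Adjacent vertices can never be separated. We call $\mathcal G$ *maximal* if for each non-adjacent pair $\alpha,\beta$ there is a set $Z$ with $\langle\alpha,\beta\mid Z\rangle\in\mathfrak I(\mathcal G)$. Maximal marked graphs thus have property (b). Corollary 4.6 will show that every marked graph has the same model as a maximal one.

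## 4 Marginalizing and Conditioning

Throughout this section $V$ is the disjoint union of $O$, $S$ and $L$. We shall construct a maximal marked graph $\mathcal G_L^S$ on $O$ and prove that

$$\mathfrak I(\mathcal G)_L^S=\mathfrak I(\mathcal G_L^S).$$

### 4.1 Inducing Walks

Let $\alpha,\beta\in O$ be distinct and let $A=\operatorname{cl}(\{\alpha,\beta\}\cup S)$. A walk from $\alpha$ to $\beta$ in $\mathcal G_A$ is *inducing* if each of its sections is of one of three kinds:

1. a section that is free in $A$;
2. a collider consisting of a vertex of $S\cap U$;
3. a non-collider all of whose entries, other than the first and last entry of the walk, lie in $L$.

**Theorem 4.1** *Put $Z^*=(A\cap O)\setminus(T(A)\cup\{\alpha,\beta\})$. The following are equivalent:*

*(i) there is no $Z$ with $\langle\alpha,\beta\mid Z\rangle\in\mathfrak I(\mathcal G)_L^S$;*

*(ii) $\langle\alpha,\beta\mid Z^*\rangle\notin\mathfrak I(\mathcal G)_L^S$;*

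*(iii) there is an inducing walk from $\alpha$ to $\beta$.*

*Proof:* (i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii) Take a shortest walk from $\alpha$ to $\beta$ that is connecting given $Z^*\cup S$. By Lemma 3.1(i) it lies in $\mathcal G_A$. The vertices $\alpha,\beta$ occur in non-colliders only as the first and last entry, since otherwise the walk could be cut short.

A non-collider outside $U$ avoids $Z^*\cup S$, and $T(A)\subseteq U$, so it is of the third kind. A collider outside $U$ is free. A first or last section in $U$ is of the third kind.

It remains to consider an inner section $v\in U$. If $v\in L$ it is of the third kind, and if $v\in S$ it is of the second. If $v\in O$, then $v\ne\alpha,\beta$, so the section is a collider exactly when $v\notin T(A)$. It is then free by Lemma 3.2.

(iii)$\Rightarrow$(i) Let $Z\subseteq O\setminus\{\alpha,\beta\}$. Sections of the second and third kinds are open given $Z\cup S$. Those of the first kind are free in $\operatorname{cl}(\{\alpha,\beta\}\cup Z\cup S)$. Now apply Lemma 3.1(ii). $\square$

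Taking $S=L=\emptyset$ gives a pairwise Markov property.

**Corollary 4.2** *Let $\mathcal G$ be maximal, let $\alpha,\beta$ be non-adjacent, and put $A=\operatorname{cl}(\{\alpha,\beta\})$. Then*

$$\langle\alpha,\beta\mid A\setminus(T(A)\cup\{\alpha,\beta\})\rangle\in\mathfrak I(\mathcal G).\tag{2}$$

### 4.2 Definition of $\mathcal G_L^S$

For $\alpha,\beta\in O$ write $\alpha\preceq\beta$ if $\alpha\in\operatorname{cl}(\{\beta\}\cup S)$. This relation is reflexive and transitive. For each pair joined by an inducing walk, fix one such walk $\omega_{\alpha\beta}$, and let $\omega_{\beta\alpha}$ be its reverse. The graph $\mathcal G_L^S$ has vertex set $O$ and is specified as follows.

- Vertices $\alpha,\beta$ are adjacent if they are joined by an inducing walk. The edge has a tail at $\alpha$ if $\alpha\preceq\beta$, and an arrowhead at $\alpha$ otherwise.
- The base is $U'=\operatorname{cl}(S)\cap O$.
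- At $v\in U\cap O$, the pair $\{v\alpha,v\beta\}$ is marked if the edges used by the first steps of $\omega_{v\alpha}$ and $\omega_{v\beta}$ form a marked pair at $v$ in $\mathcal G$. There are no other marks.

When $\mathcal G$ is ancestral and $U=\emptyset$, there are no marks and this is the graph defined in Section 4.2.1 of RS.

**Lemma 4.3** *$\mathcal G_L^S$ is a marked graph. The closure of a set $B$ in $\mathcal G_L^S$ is contained in the set $\operatorname{cl}(B\cup S)$ formed in $\mathcal G$. Each component of $\mathcal G_L^S$ outside $U'$ lies within a component of $\mathcal G$ outside $\operatorname{cl}(S)$.*

*Proof:* If $\alpha$ is anterior to $\beta$ in $\mathcal G_L^S$, then $\alpha\preceq\beta$ by transitivity. This shows that the graph is anterial, and it gives the assertion about closures.

A vertex of $U'$ is $\preceq$ every vertex, so it carries no arrowhead. If $\alpha\preceq\beta$ and $\beta\in U'$, then $\alpha\in U'$. Hence $U'$ is a union of components.

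Finally, if $\alpha\preceq\beta\preceq\alpha$ and neither vertex is in $\operatorname{cl}(S)$, then each is anterior to the other in $\mathcal G$. $\square$

### 4.3 The Independence Model $\mathfrak I(\mathcal G_L^S)$

**Lemma 4.4** $\ \mathfrak I(\mathcal G)_L^S\subseteq\mathfrak I(\mathcal G_L^S)$.

*Proof:* Let $\omega'$ be a walk from $X$ to $Y$ in $\mathcal G_L^S$ that is connecting given $Z$. By Lemmas 3.1(i) and 4.3 its vertices lie in the set $A=\operatorname{cl}(X\cup Y\cup Z\cup S)$ formed in $\mathcal G$. Build a walk $\omega$ in $\mathcal G_A$ as follows.

- Replace each step along an edge from $\alpha$ to $\beta$ by $\omega_{\alpha\beta}$.
- For a turn at $v\in U$ on the line $v-\beta$, let $e$ be the edge used by the first step of $\omega_{v\beta}$. Replace the turn by a turn on $e$ if $e$ is a line, and by $v\to w\leftarrow v$ if $e$ is $v\to w$.
- Delete each turn at a vertex of $U'\setminus U$.

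Call the entries of $\omega$ inherited from $\omega'$ *joints*. We show that every section of $\omega$ is free in $A$ or open given $Z\cup S$. Lemma 3.1(ii) then completes the proof.

A section without a joint is an inner section of an inducing walk or an inserted collider $w$, so it is free or open. A joint in $U$ is a section by itself in both walks. By the definition of the marks it is a collider on $\omega$ exactly when it is one on $\omega'$, so it is open.

Each remaining section lies outside $U$ and consists of joints and vertices of $L$. If it is a collider, it is free. It therefore suffices to show that a joint $z\in Z\setminus U$ always lies in a collider of $\omega$.

On $\omega'$ such a joint lies in a collider. There are no marks in $U'\setminus U$, so this collider lies outside $U'$. Write it as $\gamma_1-\dots-\gamma_m$, preceded by $\gamma_0$ and followed by $\gamma_{m+1}$. The two arrowheads mean that

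$$\gamma_1\not\preceq\gamma_0,\qquad \gamma_m\not\preceq\gamma_{m+1}.\tag{3}$$

By Lemma 4.3, $\gamma_1,\dots,\gamma_m$ lie in one component $C$ of $\mathcal G$ outside $U$. By (3), $\gamma_0,\gamma_{m+1}\notin C$.

The part of $\omega$ from $\gamma_0$ to $\gamma_{m+1}$ lies in $\operatorname{cl}(C\cup\{\gamma_0,\gamma_{m+1}\}\cup S)$. Suppose it used an arrow from $C$ to a vertex $\delta$. Then $\delta\notin U$ and $\delta\notin\operatorname{ant}(C)$, so $\delta$ is anterior to $\gamma_0$, $\gamma_{m+1}$ or $S$. The same would hold for every vertex of $C$, contrary to (3). Hence both edges bounding the section of $z$ have an arrowhead at it. $\square$

For the reverse inclusion we use Theorem 6.2 and Lemma 6.3. Their proofs depend only on the definitions in Sections 2, 3.1 and 3.2.

**Theorem 4.5** *For every marked graph $\mathcal G$, the marked graph $\mathcal G_L^S$ is maximal and*

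$$\mathfrak I(\mathcal G)_L^S=\mathfrak I(\mathcal G_L^S).$$

*Proof:* For each pair $\alpha,\beta$ that is non-adjacent in $\mathcal G_L^S$, Theorem 4.1 provides a triple $\langle\alpha,\beta\mid Z_{\alpha\beta}\rangle\in\mathfrak I(\mathcal G)_L^S$. By Lemma 4.4 these triples belong to $\mathfrak I(\mathcal G_L^S)$, so the graph is maximal. By Lemma 6.3, every covariance matrix on $O$ that satisfies these triples and is close enough to the identity obeys all of $\mathfrak I(\mathcal G_L^S)$.

By Theorem 6.2 there are covariance matrices on $V$, arbitrarily close to the identity, that are faithful to $\mathfrak I(\mathcal G)$. Their conditional covariance matrices of $O$ given $S$ are faithful to $\mathfrak I(\mathcal G)_L^S$, and are also arbitrarily close to the identity. One of them therefore obeys $\mathfrak I(\mathcal G_L^S)$. Faithfulness gives $\mathfrak I(\mathcal G_L^S)\subseteq\mathfrak I(\mathcal G)_L^S$. $\square$

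**Corollary 4.6** *Every marked graph, and in particular every anterial graph, has the same independence model as a maximal marked graph.*

*Proof:* Take $S=L=\emptyset$. $\square$

## 5 Canonical Marked DAGs

Call a marked graph *ancestral* if it has no lines outside its base, and a *marked DAG* if all its edges are arrows. The following is the counterpart of Theorem 6.3 of RS.

**Theorem 5.1** *The models of marked ancestral graphs form the smallest class that contains the models of marked DAGs and is closed under marginalizing and conditioning.*

*Proof:* The class is closed by Theorem 4.5 and the last assertion of Lemma 4.3.

Given a marked ancestral graph $\mathcal G$, form a marked DAG $\mathcal D$ with the same base. Replace each line $v-w$ by $v\to s_{vw}\leftarrow w$, carrying the marks over to the new edges. Replace each edge $\alpha\leftrightarrow\beta$ by $\alpha\leftarrow\lambda_{\alpha\beta}\to\beta$. Let $S$ consist of the vertices $s_{vw}$ and $L$ of the vertices $\lambda_{\alpha\beta}$.

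A walk in $\mathcal G$ that is connecting given $Z$ becomes a walk in $\mathcal D$ that is connecting given $Z\cup S$, with each turn becoming $v\to s_{vw}\leftarrow v$.

Conversely, a connecting walk in $\mathcal D$ between vertices of $V$ arises in this way once its subwalks $\alpha\leftarrow\lambda_{\alpha\beta}\to\alpha$ have been deleted. Each deletion merges two sections at $\alpha$. If $\alpha\in Z$, both are colliders, and so is the merged section. If $\alpha\notin Z$, both are non-colliders, and so is the merged section. The walk thus remains connecting, and $\mathfrak I(\mathcal G)=\mathfrak I(\mathcal D)_L^S$. $\square$

## 6 Probability Distributions

### 6.1 An Expansion of Partial Covariances

A *port* is a pair $p=(e,v)$, where $e$ is an edge other than a line outside $U$, and $v=v(p)$ is an endpoint of $e$. Two ports, possibly equal, *collide* if they are arrowheads in the same cell, or if they belong to the same vertex of $U$ and their edges form a marked pair there.

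We use two matrices of parameters.

- $D$ is a positive definite $V\times V$ matrix whose off-diagonal entries vanish except on lines outside $U$.
- $W$ is a symmetric matrix indexed by ports. The entry $W_{pq}$ vanishes unless $p,q$ are the two ends of one edge, or $p=q$ is an end of a line in $U$.

Thus the free entries of $W$ correspond to the possible links of a walk.

Let $P=D^{-1}$, which is block diagonal over the cells. Put $H_{pq}=P_{v(p)v(q)}$ if $p$ and $q$ collide, and $H_{pq}=0$ otherwise. Let $N$ be the vertex-by-port incidence matrix. Define

$$K(D,W)=D-NW(I+HW)^{-1}N^\top.\tag{4}$$

This matrix is symmetric and rational in $(D,W)$. For fixed $D$ it is positive definite when $W$ is small.

For $Z\subseteq V$, let $P^Z$ be the inverse of the submatrix of $D$ on $V\setminus Z$, extended by zeros to a $V\times V$ matrix. Put $R^Z=N^\top P^ZN-H$.

**Lemma 6.1** *For small $W$, the Gaussian distribution with concentration matrix $K(D,W)$ satisfies*

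$$\sigma_{\alpha\beta|Z}=\Big(P^Z+\sum_{k\ge0}P^ZN\,W(R^ZW)^k\,N^\top P^Z\Big)_{\alpha\beta}\tag{5}$$

*for $\alpha,\beta\notin Z$, and it obeys $\mathfrak I(\mathcal G)$.*

*Proof:* Write $F=W(I+HW)^{-1}=W-WHW+\cdots$. The conditional covariance matrix given $Z$ is the inverse of the submatrix of $K$ on $V\setminus Z$. Extended by zeros, it equals $\sum_{j\ge0}P^Z(NFN^\top P^Z)^j$. When $F$ is expanded, the factor between two consecutive copies of $W$ is either $N^\top P^ZN$ or $-H$. Collecting terms gives (5).

Now expand the matrix products in (5). Each term is indexed by a sequence of links. It is a monomial in the entries of $W$, multiplied by one factor for each section. If a section is to run from $v$ to $w$, its factor is as follows.

- For a non-collider it is $P^Z_{vw}$. This vanishes unless $v$ and $w$ are joined within their cell by a path of lines, possibly with no edges, that avoids $Z$.
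- For a collider it is $P^Z_{vw}-P_{vw}$. This vanishes unless the cell meets $Z$, in which case some walk from $v$ to $w$ within the cell meets $Z$.

Every non-zero term therefore yields a connecting walk from $\alpha$ to $\beta$. If there is no such walk, $\sigma_{\alpha\beta|Z}=0$. $\square$

### 6.2 Faithful Distributions

**Theorem 6.2** *For every marked graph $\mathcal G$ there are covariance matrices arbitrarily close to the identity that are faithful to $\mathfrak I(\mathcal G)$.*

*Proof:* Suppose some walk from $\alpha$ to $\beta$ is connecting given $Z$. We show that the rational function $\sigma_{\alpha\beta|Z}$ of $(D,W)$ is not identically zero.

Take $D=\Delta+\varepsilon I$, where $\Delta$ is the Laplacian of the graph on $V$ formed by the lines outside $U$, and let $\varepsilon\downarrow0$. On a cell $C$, every entry of $P$ is asymptotic to $1/(\varepsilon|C|)$. If $C$ avoids $Z$, then $P^Z=P$ on $C$. If $C$ meets $Z$, the submatrix of $\Delta$ on $C\setminus Z$ is a non-singular M-matrix. Each entry of $P^Z$ on $C$ is then identically zero or has a finite positive limit, the latter exactly when the two vertices are joined in $C\setminus Z$.

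Consider the monomial in $W$ given by the links of the connecting walk. Its coefficient in (5) is a finite sum with at least one non-zero term. The monomial and $\alpha,\beta$ determine the number of sections in each cell. Hence all non-zero terms have the same number $m$ of sections in cells that avoid $Z$.

A non-zero term with $j$ colliders is therefore asymptotic to a positive multiple of $(-1)^j\varepsilon^{-m-j}$. The terms with the largest $j$ dominate and have the same sign, so the coefficient is non-zero for small $\varepsilon$.

There are finitely many triples $(\alpha,\beta,Z)$. So every neighbourhood of $(D,W)=(I,0)$ contains a point at which none of these non-zero rational functions vanishes. By Lemma 6.1 the corresponding distribution is faithful. $\square$

### 6.3 One Constraint for Each Missing Edge

**Lemma 6.3** *Suppose that a triple $\langle\alpha,\beta\mid Z_{\alpha\beta}\rangle\in\mathfrak I(\mathcal G)$ is given for each non-adjacent pair of a marked graph $\mathcal G$. Then every covariance matrix that satisfies these triples and is sufficiently close to the identity obeys $\mathfrak I(\mathcal G)$.*

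*Proof:* For a concentration matrix $K$, let $\Psi_1(K)$ list the diagonal entries and the entries on edges. Let $\Psi_2(K)$ list the values $\sigma_{\alpha\beta|Z_{\alpha\beta}}$ for non-adjacent pairs. At $K=I$ the differential of $\sigma_{\alpha\beta|Z}$ is $-dK_{\alpha\beta}$, whatever $Z$ is. Hence $(\Psi_1,\Psi_2)$ is one-to-one near $I$.

Set the diagonal of $W$ to zero. This leaves one parameter in $(D,W)$ for each vertex and each edge. Since $K(D,W)=D-NWN^\top+O(\|W\|^2)$, the map $(D,W)\mapsto\Psi_1(K(D,W))$ is a local diffeomorphism at $(I,0)$. Moreover $\Psi_2(K(D,W))=0$ by Lemma 6.1.

It follows that every $K$ near $I$ with $\Psi_2(K)=0$ equals $K(D,W)$ for some $(D,W)$ near $(I,0)$. Lemma 6.1 now gives the result. $\square$

## 7 Gaussian Parametrization

The argument just given describes the model only near the identity. We now parametrize all of it.

### 7.1 Parametrization

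Let $\Sigma$ be positive definite and $A$ closed. Put $T=T(A)$ and $Q=A\setminus T$, and write $\Sigma_{QQ}^{-1}$ for $(\Sigma_{QQ})^{-1}$. Define

$$M^A=\begin{pmatrix}\Sigma_{QQ}^{-1}&\Sigma_{QQ}^{-1}\Sigma_{QT}\\ \Sigma_{TQ}\Sigma_{QQ}^{-1}&\Sigma_{TT}-\Sigma_{TQ}\Sigma_{QQ}^{-1}\Sigma_{QT}\end{pmatrix}.$$

Its entries are concentrations, regression coefficients and residual covariances. In each case, for distinct $\alpha,\beta\in A$,

$$M^A_{\alpha\beta}=0\iff\alpha\perp\!\!\!\perp\beta\mid Q\setminus\{\alpha,\beta\}.\tag{6}$$

We define a symmetric $V\times V$ array $\theta=\theta(\Sigma)$. Given $\alpha$ and $\beta$, possibly equal, put $A=\operatorname{cl}(\{\alpha,\beta\})$. There are three cases. In each we also record how to recover the corresponding entries of $\Sigma$.

**Case 1: $A=U$.** Put $\theta_{\alpha\beta}=M^U_{\alpha\beta}$. Then

$$\Sigma_{QQ}=\theta_{QQ}^{-1},\qquad\Sigma_{QT}=\Sigma_{QQ}\theta_{QT},\qquad\Sigma_{TT}=\theta_{TT}+\theta_{TQ}\Sigma_{QQ}\theta_{QT}.\tag{7}$$

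**Case 2: $A=\operatorname{cl}(C)$ for a component $C$ outside $U$.** The pairs with this closure are the pairs in $A$ with a member in $C$. Put $\theta_{\alpha\beta}=M^A_{\alpha\beta}$. With $J=Q\setminus C$ and $B=-\theta_{CC}^{-1}\theta_{CJ}$, partitioned inversion gives

$$\Sigma_{CJ}=B\Sigma_{JJ},\qquad\Sigma_{CC}=\theta_{CC}^{-1}+B\Sigma_{JJ}B^\top,\qquad\Sigma_{CT}=B\Sigma_{JT}+\theta_{CC}^{-1}\theta_{CT}.\tag{8}$$

**Case 3: $A=\operatorname{cl}(C\cup C')$ for components $C,C'$ outside $U$, neither anterior to the other.** The pairs with this closure have one member in $C$ and one in $C'$. Let $J=Q\setminus(C\cup C')$, and let $\Gamma$ be the conditional covariance matrix of $C\cup C'$ given $J$. Put $\theta_{CC'}=\Gamma_{CC}^{-1}\Gamma_{CC'}\Gamma_{C'C'}^{-1}$. Then

$$\Sigma_{CC'}=\Sigma_{CJ}\Sigma_{JJ}^{-1}\Sigma_{JC'}+\Gamma_{CC}\,\theta_{CC'}\,\Gamma_{C'C'}.\tag{9}$$

The right-hand sides of (8) and (9) involve only $\theta$ and entries of $\Sigma$ whose index pairs have a closure smaller than $A$. Taken in order of increasing $|A|$, equations (7)–(9) are therefore a recursion computing a matrix $\Sigma(\theta)$. Call a symmetric array $\theta$ *admissible* if the inverses in this recursion exist and $\Sigma(\theta)$ is positive definite.

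**Lemma 7.1** *The admissible arrays form an open set. The maps $\Sigma\mapsto\theta(\Sigma)$ and $\theta\mapsto\Sigma(\theta)$ are mutually inverse rational diffeomorphisms between the positive definite matrices and this set, and $\theta(I)=I$.*

*Proof:* Openness follows from continuity of the recursion. By (7)–(9), $\theta(\Sigma)$ is admissible and returns $\Sigma$.

Conversely, let $\theta$ be admissible and $\Sigma=\Sigma(\theta)$. Equations (7) determine $\theta_{UU}$ from $\Sigma$. Equations (8) determine in turn $B$, $\theta_{CC}$, $\theta_{CJ}$ and $\theta_{CT}$. Equation (9) determines $\theta_{CC'}$. Since $\theta(\Sigma)$ solves the same equations, it equals $\theta$.

Both maps are composed of matrix operations defined throughout their domains, so both are smooth. The identity $\theta(I)=I$ follows from the definitions. $\square$

The *Gaussian model* $\mathcal N(\mathcal G)$ consists of the distributions with arbitrary mean and covariance matrix $\Sigma(\theta)$, where $\theta$ is admissible and $\theta_{\alpha\beta}=0$ for all distinct non-adjacent $\alpha,\beta$. There is one covariance parameter for each vertex and each edge. By Lemma 7.1 these parameters are identified.

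### 7.2 Equivalence of the Parametrization and the Independence Model

**Theorem 7.2** *If $\mathcal G$ is a maximal marked graph, then $\mathcal N(\mathcal G)=\mathcal N(\mathfrak I(\mathcal G))$.*

*Proof:* We first show that $\theta(\Sigma)$ vanishes on all non-adjacent pairs if and only if $\Sigma$ satisfies all the triples (2). In Cases 1 and 2 this is (6).

In Case 3 every edge between $C$ and $C'$ is bi-directed. Let $C_0\subseteq C$ and $C_0'\subseteq C'$ be the sets of endpoints of these edges. For $\alpha\in C_0$ and $\beta\in C_0'$, take edges $\alpha\leftrightarrow\beta'$ and $\alpha'\leftrightarrow\beta$ with $\beta'\in C'$ and $\alpha'\in C$. The walk

$$\alpha\leftrightarrow\beta'-\dots-\beta\leftrightarrow\alpha'\leftrightarrow\beta$$

is inducing for $S=L=\emptyset$. By Theorem 4.1 and maximality, $\alpha$ and $\beta$ are adjacent. So the edges between $C$ and $C'$ form the rectangle $C_0\times C_0'$. A matrix indexed by $C\times C'$ thus vanishes on non-adjacent pairs exactly when its rows outside $C_0$ and its columns outside $C_0'$ vanish.

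The submatrix of $M^A$ on $C\cup C'$ is $\Gamma^{-1}$. Hence $\Gamma_{CC}M^A_{CC'}+\Gamma_{CC'}M^A_{C'C'}=0$, that is,

$$M^A_{CC'}=-\theta_{CC'}\,\Gamma_{C'C'}M^A_{C'C'}.$$

The last two factors are invertible, so $M^A_{CC'}$ and $\theta_{CC'}$ have the same zero rows. By symmetry they have the same zero columns. Together with (6), this proves the claim in Case 3.

Corollary 4.2 now gives $\mathcal N(\mathfrak I(\mathcal G))\subseteq\mathcal N(\mathcal G)$.

For the converse, let $\langle\alpha,\beta\mid Z\rangle\in\mathfrak I(\mathcal G)$. Let $\Theta$ be the linear space of symmetric arrays that vanish on non-adjacent pairs. The value of $\sigma_{\alpha\beta|Z}$ at $\Sigma(\theta)$ is a rational function on $\Theta$, defined at every admissible point. For $\theta\in\Theta$ near $I$, the matrix $\Sigma(\theta)$ is near $I$ and satisfies the triples (2). By Lemma 6.3 the rational function vanishes on a neighbourhood of $I$ in $\Theta$. It is therefore identically zero, and so vanishes at every admissible point of $\Theta$. $\square$

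**Corollary 7.3** *Let $\mathcal G$ and $\mathcal G'$ be maximal marked graphs on $V$.*

*(i) $\mathcal N(\mathcal G)$ is a curved exponential family of dimension $2|V|+|E|$.*

*(ii) $\mathcal N(\mathcal G)=\mathcal N(\mathcal G')$ if and only if $\mathfrak I(\mathcal G)=\mathfrak I(\mathcal G')$.*

*(iii) Conditioning a member of $\mathcal N(\mathcal G)$ on $S$ and marginalizing over $L$ gives a member of $\mathcal N(\mathcal G_L^S)$.*

*Proof:* By Lemma 7.1, the model is obtained by setting coordinates to zero in a global smooth chart of the regular Gaussian family. This gives (i). Part (ii) follows from Theorems 6.2 and 7.2, and part (iii) from Theorems 4.5 and 7.2. $\square$

## 8 The Number of Models

Let $m_n$ be the number of independence models of maximal marked graphs on $n$ labelled vertices. Let $g_n$ be the number of independence models on these vertices that have a faithful regular Gaussian distribution.

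**Theorem 8.1** *For $n\ge3$ and $k=\lfloor n/3\rfloor$,*

$$k\binom{n-k}{2}\ \le\ \log_2m_n\ \le\ \log_2g_n\ \le\ \binom n2(n+\log_2n).$$

*Proof:* Take a base $U$ of size $k$, with an arrow from every vertex of $U$ to every vertex outside $U$ and no other edges. There are $2^{k\binom{n-k}{2}}$ choices of marks.

Let $\alpha,\beta\notin U$ be distinct and let $Z\subseteq U$. An inner section outside $U$ is a collider that avoids $Z$, so only the walks $\alpha\leftarrow u\to\beta$ can be connecting. Hence $Z$ separates $\alpha$ from $\beta$ if and only if

$$Z=\{u\in U:\ \{u\alpha,u\beta\}\text{ is unmarked}\}.$$

Different choices of marks thus give different models. Corollary 4.6 yields the first inequality, and Theorem 6.2 yields the second.

For the third we use the theorem of Rónyai, Babai and Ganapathy (2001): a list of $m$ polynomials of degree at most $d$ in $r$ variables over a field has at most $\binom{md+r}{r}$ patterns of zeros. The independence model of a regular Gaussian distribution is determined by which minors with rows $\{\alpha\}\cup Z$ and columns $\{\beta\}\cup Z$ vanish in its correlation matrix. Here $r=\binom n2$, $m=r2^{n-2}$ and $d=n-1$. Therefore

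$$g_n\le\big(e\,((n-1)2^{n-2}+1)\big)^r\le(n2^n)^r.\qquad\square$$

The lower bound is $(2/27-o(1))n^3$ and the upper bound is $(1/2+o(1))n^3$. With Theorems 4.5, 6.2 and 7.2 and Corollary 4.6, this proves Theorem 1.1.

## 9 Relation to Other Work

### 9.1 Other Closed Classes

Besides ancestral graphs, the classes known to be closed under marginalizing and conditioning include MC-graphs (Koster, 2002), summary graphs (Wermuth, 2011), ribbonless graphs (Sadeghi, 2013), and chain mixed and anterial graphs (Sadeghi, 2016). The last of these is the closest predecessor of the present class.

In each of these classes a model is specified by choosing one of boundedly many configurations for each vertex and each pair of vertices. Each class therefore has $2^{O(n^2)}$ models, as does the class with four edge types of Lauritzen and Sadeghi (2018). By Theorem 8.1, all but a fraction $2^{-\Omega(n^3)}$ of marked graph models lie outside all of these classes. The same count shows that no finite list of additional edge types could replace the marks.

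Without marks, Theorem 4.5 recovers Theorem 4.18 of RS and Sadeghi's closure theorem for anterial graphs. Theorem 7.2 includes a Gaussian parametrization for anterial graph models, a problem raised by Sadeghi (2016). There is no conflict with Meek and Sadeghi (2026), whose result concerns colliders determined by arrowheads.

### 9.2 Sources of the Methods

The walk criterion builds on Koster (2002), and the use of sections on Studený and Bouckaert (1998) and Lauritzen and Sadeghi (2018). The dotted lines of the latter paper, which represent the chain graphs of Andersson, Madigan and Perlman (2001), give one particular non-transitive collider relation and can represent (1). Annotated triples also appear in the partial ancestral graphs of Richardson (1996), where they record features of a Markov equivalence class.

Lemma 3.1, Theorem 4.1, the orientation rule in Section 4.2 and the construction in Section 5 adapt the corresponding parts of RS. Inducing paths go back to Verma and Pearl (1990).

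Expansion (5) is in the tradition of path analysis (Wright, 1934) and of the walk-sums of Malioutov, Johnson and Willsky (2006). Lněnička and Matúš (2007) realized independence models by matrices near the identity, and Drton and Xiao (2010) studied smoothness there and elsewhere in the positive definite cone. Up to signs, $M^A$ is the result of the sweep operator, whose use for graphical models was developed by Wermuth and Cox (2004). Defining each parameter in the smallest suitable margin follows the principle used by Bergsma and Rudas (2002) for contingency tables.

## 10 Discussion

Closure, a pairwise Markov property, faithfulness and a full Gaussian parametrization all survive when the collider relation at exogenous vertices is arbitrary. On the logarithmic scale, the resulting class is within a constant factor of the class of all regular Gaussian independence models. We have not determined the constant, which lies between $2/27$ and $1/2$ in Theorem 8.1.

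Two conveniences of ancestral graphs are not retained. The marks of $\mathcal G_L^S$ may depend on the choice of inducing walks, although its independence model does not. Also, our parameters are subject to a joint positive definiteness condition, whereas those of RS fall into three variation independent groups. We have not treated marks at vertices with arrowheads, or the parametrization of discrete distributions.
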